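# A CONVERGENCE CRITERION FOR NON-STATIONARY FEJÉR METHODS FOR INFINITE SYSTEMS OF CONVEX INEQUALITIES IN $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study subgradient projection processes, with relaxation parameters bounded away from 0 and 2, for a consistent system of convex inequalities in $\mathbf R^n$ that depends continuously on an index from a metric space. Step $k$ may use any convex function that is nonpositive on the solution set, majorizes the inequalities of a prescribed window $J_k$, and is pointwise bounded above by $O(L_k)$. For each $n\ge2$ we characterize the sequences $(J_k,L_k)$ for which all such processes converge to a solution. The answer depends on $n$. For $L_k\equiv1$ and $n\ge 2$, a series condition on every $2n$ nonempty open sets of indices is sufficient, the same condition on every $\lfloor 3n/2\rfloor$ sets is necessary, and both numbers are best possible.

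**Keywords:** Convex inequalities, Fejér processes, control sequences, positive bases.

## 1. INTRODUCTION

Fejér methods grew out of the relaxation method of Agmon [1] and of Motzkin and Schoenberg [13]. Their general theory is due to Eremin (see [9]). Patsko [14] applied them to systems

$$f_\alpha(x)\le 0\quad\forall\alpha\in A,\qquad x\in S, \tag{1.1}$$

with a countable or compact index set $A$; see also [10]. His non-stationary process, with a projection onto $S$ included, is

$$x_{k+1}=\mathbf{Pr}_S\Big(x_k-\lambda_k\frac{d_k^+(x_k)}{\|h_k\|^2}\,h_k\Big),\qquad h_k\in\partial d_k(x_k),\quad \lambda_k\in[\delta,2-\delta]. \tag{1.2}$$

Here $0<\delta\le1$, the functions $d_k:\mathbf R^n\to\mathbf R$ are convex, and the correction is zero when $d_k(x_k)\le0$.

The main theorem of that paper [14, Theorem 3.1] concerns $S=\mathbf R^n$. It states that if $d_k$ increases pointwise to a finite function $d$ and $\{d\le0\}\ne\varnothing$, then $x_k$ converges to a point of this set. For a countable system one takes $d_k=\max_{j\le k}f_j$ and assumes $\sup_jf_j(x)<+\infty$. For compact $A$ one maximizes over all of $A$ at each step [14, Section 4]. In both cases each inequality is examined at all sufficiently late steps.

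Several sufficient conditions allow an inequality to be examined less often. For finitely many convex sets in $\mathbf R^n$ it is enough to project onto each infinitely often [2], [16], but this fails for countably many sets. For countable families the standard hypothesis is admissible control, under which each index recurs with bounded gaps. It goes back to Browder [7] and is used by Combettes [8] and, recently, by Barshad and Censor [4]. Arbitrary gaps are permitted under additional hypotheses such as the existence of an interior solution [8], [12]. The quasi-cyclic order (see Tseng [17]) permits sweeps of lengths $\ell_m$ with $\sum1/\ell_m=\infty$. Borodin and Kopecká [5] obtained exact conditions for a different, adaptive rule, which compares each step with the distance to the remotest set. Many of these results hold in Hilbert space, and their conditions on the order do not involve the dimension.

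In this paper the hypothesis of [14, Theorem 3.1] is replaced by a condition that is both necessary and sufficient in each dimension $n\ge2$. We prescribe which inequalities $d_k$ must majorize and how fast $d_k$ may grow, and we determine which prescriptions guarantee convergence (Theorem 3.1). Monotonicity of $d_k$, its convergence, and the existence of an interior solution are not assumed. The condition becomes strictly stronger as $n$ increases, and it involves at most $2n$ groups of inequalities at a time (Theorem 5.1).

Necessity refers to general convex functions $d_k$, as in [14, Theorem 3.1]. If $d_k$ is required to be exactly the maximum over a window, the criterion remains sufficient, but we do not obtain a full characterization. Section 6 gives three results for that case.

The geometric part of the proof borrows from Steinitz's theorem and Reay's decomposition of positive bases [15], and from facial reduction [6]. The bound of $2n$ sets is familiar from quantitative Helly theorems [3]. The exact criterion comes from also counting the two-element blocks of the decomposition.

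## 2. SCHEDULES AND FEJÉR SEQUENCES: BASIC NOTIONS AND PROPERTIES

Throughout, $A$ is a nonempty metric space, and $f_\alpha(x)$ is convex in $x$ and continuous on $A\times\mathbf R^n$. The set $S\subset\mathbf R^n$ is closed and convex, and the solution set $M$ of (1.1) is nonempty. A countable index set carries the discrete metric, so continuity is then automatic. The distance to the empty set is $+\infty$.

**Definition 2.1.** A *schedule* is a sequence $(J_k,L_k)_{k\ge0}$ of *windows* $J_k\subset A$ and numbers $L_k\ge1$. Convex functions $d_k:\mathbf R^n\to\mathbf R$ are *subordinate* to the schedule if

(a) $d_k\le0$ on $M$;

(b) $f_\alpha\le d_k$ for all $\alpha\in J_k$;

(c) $\sup_k d_k(x)/L_k<+\infty$ for every $x$.

**Definition 2.2.** A schedule is *convergent in* $\mathbf R^n$ if, for every system (1.1) in $\mathbf R^n$ and all subordinate functions $d_k$, every sequence (1.2) converges to a point of $M$.

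**Definition 2.3.** An *escape* from a schedule consists of nonempty open sets $G_1,\dots,G_q\subset A$, not necessarily distinct, sequences $\xi_1(k),\dots,\xi_q(k)$ with values in $[0,1]$, and $p\ge0$ disjoint pairs of labels from $\{1,\dots,q\}$, such that

(E1) $\max_i\xi_i(k)=1$ for all large $k$;

(E2) $\sum_k(\xi_i(k+1)-\xi_i(k))^2<\infty$ for each $i$;

(E3) $\sum_{k:\,J_k\cap G_i\ne\varnothing}\xi_i(k)^2/L_k^2<\infty$ for each $i$;

(E4) $\xi_i(k)\xi_j(k)=0$ for all $k$ whenever $i$ and $j$ are paired.

The *rank* of the escape is $(2q-p)/3$.

This notion depends only on the schedule. Informally, $\xi_i(k)=1$ means that $x_k$ clearly violates the inequalities indexed by $G_i$. The violation passes slowly from one group to another and largely avoids inspection, but it cannot pass directly between paired groups. Since $p\le q/2$, an escape of rank at most $n$ has $q\le2n$ and $p\le n$.

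The next three facts are standard (compare [14, Sections 2 and 3]). Let $d_k$ be subordinate to a schedule, let $x_k$ satisfy (1.2), and let $K$ be the set of limit points of $\{x_k\}$. Put $t_k=d_k(x_k)/\|h_k\|$ if $d_k(x_k)>0$, and $t_k=0$ otherwise. In the first case $h_k\ne0$ by (a).

**Lemma 2.1.** For every $y\in M$,

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\delta^2t_k^2 .$$

In particular $\sum t_k^2<\infty$. Also $\|x_{k+1}-x_k\|\le2t_k$ for $k\ge1$.

**Proof:** By (a), $(h_k,x_k-y)\ge d_k(x_k)$. Hence the step before projection lowers the squared distance to $y$ by at least $\lambda_k(2-\lambda_k)t_k^2\ge\delta^2t_k^2$. The map $\mathbf{Pr}_S$ is nonexpansive and fixes $y$, and it fixes $x_k$ when $k\ge1$. ∎

**Lemma 2.2.** The set $K$ is a nonempty compact subset of $S$, and $\operatorname{dist}(x_k,K)\to0$. Each $y\in M$ is equidistant from all points of $K$, and $K-K$ is orthogonal to $M-M$. If $K\cap M\neq\varnothing$, then $x_k$ converges to a point of $M$.

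**Proof:** The sequence is bounded, and $\|x_k-y\|$ converges for each $y\in M$. This gives everything except orthogonality. For $z,z'\in K$, the equality $\|z-y\|=\|z'-y\|$ reads $2(z-z',y)=\|z\|^2-\|z'\|^2$, and the right side does not depend on $y\in M$. ∎

**Lemma 2.3.** There is $C>0$ such that $t_k\ge f_\alpha^+(x_k)/(CL_k)$ for all $k$ and all $\alpha\in J_k$.

**Proof:** By (c), $\sup_kd_k/L_k$ is a finite convex function. It is therefore at most some $C>0$ on the unit neighbourhood of the bounded set $\{x_k\}$. If $d_k(x_k)>0$, then

$$\|h_k\|\le d_k\big(x_k+h_k/\|h_k\|\big)-d_k(x_k)\le CL_k .$$

It remains to apply (b). ∎

## 3. FEJÉR PROCESS WITH AN ARBITRARY SCHEDULE

**Theorem 3.1.** For $n\ge2$, a schedule is convergent in $\mathbf R^n$ if and only if it has no escape of rank at most $n$. More precisely:

1) Let $n\ge1$, and suppose that there is no escape of rank at most $\max\{1,\,n-\dim M\}$. Then every sequence (1.2) with subordinate functions $d_k$ converges to a point of $M$.

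2) Let $n\ge2$, and suppose that there is an escape of rank at most $n$. Then for any given $\lambda_k\in[\delta,2-\delta]$ there exist a system (1.1) with $S=\mathbf R^n$ and $M=\{0\}$, subordinate functions $d_k$, and a sequence (1.2) with $\inf_k\|x_k\|>0$.

**Example.** Suppose that every nonempty open subset of $A$ meets all sufficiently late windows, and that $\sum L_k^{-2}=\infty$. Then (E1) contradicts (E3), so there are no escapes at all.

Taking $f_j=d_j$, $J_k=\{0,\dots,k\}$ and $L_k=1$, we recover [14, Theorem 3.1]. Taking $A$ compact, $J_k=A$, $L_k=1$ and $d_k=\max_\alpha f^+_\alpha$, we recover the convergence statements of [14, Section 4] without its assumptions 3) and 4).

Assertion 1) rests on two lemmas. Assertion 2) is proved in Section 4.

**Lemma 3.1.** Let $W$ be a Euclidean space of dimension $c$. Let $D_\alpha$, $\alpha\in A$, be uniformly bounded closed convex subsets of $W$ with $\bigcap_\alpha D_\alpha=\{0\}$, and let $Q\subset W\setminus\{0\}$ be compact. Then there are compact sets $Q_1,\dots,Q_q$ with union $Q$, indices $\alpha_1,\dots,\alpha_q$, and $p$ disjoint pairs of labels, such that

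$$Q_i\cap D_{\alpha_i}=\varnothing\ \text{ for all } i,\qquad Q_i\cap Q_j=\varnothing\ \text{ for paired } i,j,\qquad 2q-p\le3c .$$

**Proof:** We use induction on $c$. If $c=0$, then $Q$ is empty and we take $q=p=0$. Let $c\ge1$ and put

$$\sigma_\alpha(a)=\max_{w\in D_\alpha}(a,w),\qquad \sigma(a)=\inf_\alpha\sigma_\alpha(a),\qquad N=\{a\in W:\ \|a\|=1,\ \sigma(a)=0\}.$$

The functions $\sigma_\alpha$ are nonnegative and have a common Lipschitz constant. Hence $\sigma$ is continuous and $N$ is compact.

We claim that $0\in\operatorname{conv}N$. Otherwise there is a unit vector $e$ with $(a,e)<0$ for all $a\in N$. On the compact set of unit vectors $a$ with $(a,e)\ge0$ we then have $\sigma\ge\gamma$ for some $\gamma>0$. It follows that $(a,\gamma e)\le\sigma_\alpha(a)$ for every unit vector $a$ and every $\alpha$. Thus $\gamma e\in\bigcap D_\alpha$, a contradiction.

Choose a representation $0=\sum_{l=1}^b\mu_la_l$ with $a_l\in N$, $\mu_l>0$, $\sum\mu_l=1$ and $b$ minimal. Then $b\ge2$, and the points $a_l$ are affinely independent, so their linear span has dimension $b-1$. Let $E$ be its orthogonal complement in $W$. Because all $\mu_l$ are positive,

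$$\max_l\,(a_l,w)>0\qquad\text{for } w\in W\setminus E. \tag{3.1}$$

Apply the induction hypothesis to $E$, the sets $D_\alpha\cap E$, and $Q\cap E$. We obtain sets $Q_1',\dots,Q'_{q'}$, indices $\alpha_i$ and $p'$ pairs, with $2q'-p'\le3(c-b+1)$. Since $Q_i'\subset E$, the set $Q_i'$ misses all of $D_{\alpha_i}$. For small $\rho>0$ the sets

$$Q_i=\{w\in Q:\ \operatorname{dist}(w,Q_i')\le\rho\},\qquad i\le q',$$

still miss $D_{\alpha_i}$, and paired sets are still disjoint.

The points not yet covered lie in the compact set $\{w\in Q:\operatorname{dist}(w,Q\cap E)\ge\rho\}$, which misses $E$. By (3.1), there is $\eta>0$ such that $\max_l(a_l,w)\ge\eta$ on this set. We complete the cover with

$$Q_{q'+l}=\{w\in Q:\ (a_l,w)\ge\eta\},\qquad l=1,\dots,b.$$

As $a_l\in N$, we can choose $\alpha_{q'+l}$ with $\sigma_{\alpha_{q'+l}}(a_l)<\eta$. Then $Q_{q'+l}$ misses $D_{\alpha_{q'+l}}$.

If $b=2$, then $a_2=-a_1$, so the two new sets are disjoint and we pair them. This increases $2q-p$ by $3=3(b-1)$. If $b\ge3$, we add no pair, and the increase is $2b\le3(b-1)$. In both cases $2q-p\le3c$. ∎

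**Lemma 3.2.** Suppose that $K\cap M=\varnothing$. Then there are compact sets $K_1,\dots,K_q$ with union $K$, indices $\alpha_i$, and $p$ disjoint pairs of labels, such that $f_{\alpha_i}>0$ on $K_i$, paired sets are disjoint, and

$$2q-p\le3\max\{1,\,n-\dim M\}.$$

**Proof:** If $K$ is a single point, this point lies in $S\setminus M$ and violates some inequality. We then take $q=1$, $p=0$.

Otherwise let $W=(M-M)^\perp$, a space of dimension $n-\dim M$. By Lemma 2.2, all points of $K$ have the same orthogonal projection $\bar z$ onto the affine hull of $M$. By the same lemma and Pythagoras' theorem, they lie at the same distance $r$ from $\bar z$. Since $K$ has at least two points, $r>0$. Thus $Q=K-\bar z$ is a compact subset of $W\setminus\{0\}$.

Take $y$ in the relative interior of $M$, and $\tau>0$ such that $y'=y-\tau(\bar z-y)\in M$. With $\kappa=\tau/(1+\tau)$ we have

$$(1-\kappa)y'+\kappa z=y+\kappa(z-\bar z)\qquad\text{for all } z. \tag{3.2}$$

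Put

$$D_\alpha=\{w\in W:\ \|w\|\le r,\ \ y+\kappa w\in S,\ \ f_\alpha(y+\kappa w)\le0\}.$$

Since $M\cap(y+W)=\{y\}$, the intersection of these sets is $\{0\}$. If $z\in K$ and $f_\alpha(z)\le0$, then $z-\bar z\in D_\alpha$ by (3.2) and convexity. It therefore suffices to apply Lemma 3.1 and put $K_i=\bar z+Q_i$. ∎

**Proof of assertion 1) of Theorem 3.1:** Suppose that $x_k$ does not converge to a point of $M$. Then $K\cap M=\varnothing$ by Lemma 2.2, and we take the sets, indices and pairs of Lemma 3.2.

Let $U_i$ be the closed $2\rho$-neighbourhood of $K_i$. Choose $\rho,\gamma>0$ so small that $f_{\alpha_i}>\gamma$ on $U_i$ and paired sets $U_i$ are disjoint. The set

$$G_i=\{\alpha\in A:\ f_\alpha>\gamma\text{ on }U_i\}$$

contains $\alpha_i$. It is open, because $U_i$ is compact and $f$ is jointly continuous. Define

$$\xi_i(k)=\min\big\{1,\ \big(2-\operatorname{dist}(x_k,K_i)/\rho\big)^+\big\}.$$

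Property (E1) holds because $\operatorname{dist}(x_k,K)\to0$. Property (E2) follows from Lemma 2.1, since $|\xi_i(k+1)-\xi_i(k)|\le2t_k/\rho$ for $k\ge1$.

If $\xi_i(k)>0$, then $x_k\in U_i$, which gives (E4). If in addition $J_k$ meets $G_i$, then Lemma 2.3 gives

$$t_k\ge\gamma/(CL_k). \tag{3.3}$$

So (E3) follows from $\sum t_k^2<\infty$. We have found an escape of rank at most $\max\{1,n-\dim M\}$, contrary to the hypothesis. ∎

**Remark.** For finite nonempty windows, condition (c) can be avoided by taking the longest step. Choose $g_\alpha\in\partial f_\alpha(x_k)$ for $\alpha\in J_k$. Let $(d_k,h_k)=(f_\alpha,g_\alpha)$ for an index maximizing $f_\alpha^+(x_k)/\|g_\alpha\|$, where $0/0=0$. Then assertion 1), with $L_k\equiv1$, holds without any growth assumption.

Indeed, (b) and (c) were used only for (3.3). Shrink $G_i$ around $\alpha_i$ so that the functions $f_\alpha$, $\alpha\in G_i$, have a common upper bound $C$ on the unit neighbourhood of $U_i$. If $x_k\in U_i$ and $\alpha\in J_k\cap G_i$, the estimate in Lemma 2.3 gives $\|g_\alpha\|\le C$, and so $t_k\ge\gamma/C$. This covers, in particular, one-element windows with $d_k=f_{\alpha_k}$.

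## 4. CONSTRUCTION OF A PROCESS THAT STAYS AWAY FROM THE SOLUTION

Let $n\ge2$, and write $\angle(u,v)$ for the angle between nonzero vectors. We use the classical fact that many small projections can turn a vector with little loss of length; it is also exploited in [5].

**Lemma 4.1.** Let $\lambda\in[\delta,2-\delta]$ and $x\ne0$, and let $w$ be a unit vector with $\theta=\angle(x,w)\le\delta/8$. Any two-dimensional subspace containing $x$ and $w$ contains a unit vector $a$ such that $x'=x-\lambda(a,x)a$ is a positive multiple of $w$ and

$$(a,x)\ge\theta\|x\|/4,\qquad \|x'\|^2\ge(1-16\theta^2/\delta^2)\|x\|^2 .$$

**Proof:** We may assume $\|x\|=1$. Write $w=x\cos\theta+v\sin\theta$, where $v\perp x$ is a unit vector of the subspace. For $a=x\sin\beta-v\cos\beta$ with $0\le\beta\le\pi/6$,

$$x'=(1-\lambda\sin^2\beta)\,x+\lambda\sin\beta\cos\beta\;v .$$

The first coefficient lies in $[1/2,1]$. Hence the ratio $R(\beta)$ of the second coefficient to the first satisfies

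$$(\delta/2)\sin\beta\le R(\beta)\le4\sin\beta .$$

Since $R(0)=0$ and $R(\pi/6)\ge\delta/4\ge2\theta\ge\tan\theta$, some $\beta$ has $R(\beta)=\tan\theta$. For this $\beta$, the vector $x'$ has direction $w$, and $\theta/4\le\sin\beta\le4\theta/\delta$. Finally, $(a,x)=\sin\beta$ and

$$\|x'\|^2=1-\lambda(2-\lambda)\sin^2\beta\ge1-\sin^2\beta .\qquad∎$$

**Lemma 4.2.** Suppose that the schedule has an escape of rank at most $n$, and let $\varepsilon>0$. Then there is a system (1.1) with $S=\mathbf R^n$ and $M=\{0\}$ whose functions are positively homogeneous and 1-Lipschitz in $x$. Moreover, there are unit vectors $u_k$ and a set $B$ of step numbers such that

1) the angles $\angle(u_k,u_{k+1})$ are at most $\varepsilon$ and are square-summable;

2) $f_\alpha(u_k)\le0$ whenever $k\notin B$ and $\alpha\in J_k$;

3) $\sum_{k\in B}L_k^{-2}<\infty$.

**Proof:** *The system.* Write $n-p=2s+r$ with an integer $s\ge0$ and $r\in\{0,1\}$. The inequality $2q-p\le3n$ gives $q-2p\le3(n-p)/2$, and hence $q-2p\le3s+r$.

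Decompose $\mathbf R^n$ into an orthogonal sum of $p+r$ lines and $s$ planes. Let $Z$ consist of the two unit vectors of each line and of three unit vectors at mutual angles $2\pi/3$ in each plane. Distinct vectors of $Z$ have nonpositive inner product. Every $x\ne0$ has positive inner product with some $z\in Z$.

Assign distinct vectors $z_1,\dots,z_q\in Z$ to the labels. The pairs receive the opposite vectors of the first $p$ lines. The remaining labels receive vectors from the planes and, if $r=1$, at most one vector of the last line. Then

$$(z_i,z_j)\ge-1/2\quad\text{unless $i$ and $j$ are paired}. \tag{4.1}$$

Put $\psi_{z_i}(\alpha)=\min\{1,\operatorname{dist}(\alpha,A\setminus G_i)\}$, and put $\psi_z\equiv1$ for unassigned $z$. Define

$$f_\alpha(x)=\max_{z\in Z}\ \psi_z(\alpha)\,(z,x).$$

These functions are convex, jointly continuous, positively homogeneous and 1-Lipschitz in $x$. No $\psi_z$ vanishes identically, so $M=\{0\}$.

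*The vectors $u_k$.* Let

$$\omega_k=\max_i|\xi_i(k+1)-\xi_i(k)|+\frac1{k+1}.$$

Then $\sum\omega_k^2<\infty$ and $\sum\omega_k=\infty$. Choose $k_0$ so that $\max_i\xi_i(k)=1$ and $\omega_k\le\min\{1/4,\varepsilon/16\}$ for $k\ge k_0$. For such $k$ put $v_k=\sum_{k_0\le l<k}\omega_l$. Then

$$|\xi_i(k)-\xi_i(l)|\le|v_k-v_l|\qquad(k,l\ge k_0).$$

Let $k_m$ be the first $k\ge k_0$ with $v_k\ge m/4$. Then $v_{k_m}<(m+1)/4$. Choose a label $i_m$ with $\xi_{i_m}(k_m)=1$. It follows that

$$\xi_{i_m}(k)\ge\tfrac12\quad\text{and}\quad\xi_{i_{m+1}}(k)\ge\tfrac12\qquad\text{whenever }\ \tfrac m4\le v_k<\tfrac{m+1}4. \tag{4.2}$$

Taking $k=k_m$ and using (E4), we see that $i_m$ and $i_{m+1}$ are not paired.

Let $\Gamma:[0,\infty)\to\mathbf R^n$ be the piecewise affine path with nodes $\Gamma(m/4)=z_{i_m}$. Its speed is at most 8, and $\|\Gamma\|\ge1/2$ by (4.1). So the direction of $\Gamma$ turns with speed at most 16. Put $u_k=\Gamma(v_k)/\|\Gamma(v_k)\|$ for $k\ge k_0$, and $u_k=u_{k_0}$ for $k<k_0$. Then $\angle(u_k,u_{k+1})\le16\omega_k$ for $k\ge k_0$, which proves 1).

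Let $B$ consist of all $k<k_0$ and of those $k$ for which $J_k$ meets some $G_i$ with $\xi_i(k)\ge1/2$. Then 3) follows from (E3).

Finally, let $k\notin B$, $\alpha\in J_k$ and $m/4\le v_k<(m+1)/4$. The product $(z,u_k)$ can be positive only for $z=z_{i_m}$ or $z=z_{i_{m+1}}$. For these vectors $\psi_z(\alpha)=0$, by (4.2) and the definition of $B$. This proves 2). ∎

**Proof of assertion 2) of Theorem 3.1:** Apply Lemma 4.2 with $\varepsilon=\delta/40$. At a step in $B$ the window may contain a violated inequality, so the process must be made to move. We perturb the directions $u_k$ accordingly.

Let $\chi_k$ be the indicator of $B$, and define

$$\eta_{-1}=0,\qquad \eta_k=\eta_{k-1}/2+\varepsilon\chi_k/L_k .$$

Then $\eta_k\le2\varepsilon$. Also $\sum\eta_k^2<\infty$, because $\eta$ is the convolution of a square-summable sequence with a geometric one.

Put $w_0=u_0$. If $\angle(w_k,u_{k+1})\ge\eta_k$, let $w_{k+1}=u_{k+1}$. Otherwise let $w_{k+1}$ be any unit vector at angle $\eta_k$ from $w_k$. In either case $\angle(w_{k+1},u_{k+1})\le2\eta_k$. Hence, for all $k$,

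$$\angle(w_k,u_k)\le2\eta_{k-1}\le4\eta_k. \tag{4.3}$$

The angles $\theta_k=\angle(w_k,w_{k+1})$ satisfy

$$\eta_k\le\theta_k\le\max\{\eta_k,\ 2\eta_{k-1}+\angle(u_k,u_{k+1})\}\le5\varepsilon=\delta/8 ,$$

and they are square-summable.

Start from $x_0=w_0$. Lemma 4.1 successively gives unit vectors $a_k$ such that

$$x_{k+1}=x_k-\lambda_k(a_k,x_k)a_k \tag{4.4}$$

is a positive multiple of $w_{k+1}$. It also gives $(a_k,x_k)\ge\eta_k\|x_k\|/4$ and

$$\|x_k\|^2\ge\prod_{l\ge0}(1-16\theta_l^2/\delta^2)>0 .$$

It remains to write (4.4) in the form (1.2). Put $\Lambda=4/\varepsilon+16$ and

$$d_k(x)=\max\Big\{\sup_{\alpha\in J_k}f_\alpha(x),\ \Lambda L_k(a_k,x)\Big\},$$

omitting the first entry if $J_k$ is empty. These functions are subordinate to the schedule, since $d_k(0)=0$ and $d_k(x)\le\Lambda L_k\|x\|$. For $\alpha\in J_k$, Lemma 4.2 and (4.3) give

$$f_\alpha(x_k)\le(\chi_k+4\eta_k)\|x_k\|\le(1/\varepsilon+4)L_k\eta_k\|x_k\|\le\Lambda L_k(a_k,x_k).$$

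Thus the linear entry attains the maximum at $x_k$, and $h_k=\Lambda L_ka_k\in\partial d_k(x_k)$. With this subgradient, (1.2) is exactly (4.4). This completes the proof of Theorem 3.1. ∎

## 5. CASE OF FUNCTIONS $d_k$ THAT ARE POINTWISE BOUNDED ABOVE

In this section $L_k\equiv1$. Given nonempty open sets $G_1,\dots,G_q\subset A$, put

$$\tau_i(k)=\inf\{|l-k|:\ J_l\cap G_i\ne\varnothing\},\qquad T(k)=1+\max_i\tau_i(k).$$

Thus $T(k)$ measures how far from step $k$ one must look to see all the sets inspected. We use the conventions $\inf\varnothing=\infty$ and $1/\infty=0$. Consider the condition

$$\sum_kT(k)^{-2}=\infty\quad\text{for every choice of $q$ nonempty open sets.} \tag{$H_q$}$$

Repetitions are allowed, so $(H_q)$ implies $(H_{q'})$ for $q'<q$. Admissible and quasi-cyclic controls satisfy $(H_q)$ for all $q$: a block of $\ell$ consecutive windows that together meet all the $G_i$ contributes at least $1/\ell$ to the series.

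**Theorem 5.1.** Let $n\ge2$ and $L_k\equiv1$.

1) A schedule satisfying $(H_{2n})$ is convergent in $\mathbf R^n$.

2) A schedule convergent in $\mathbf R^n$ satisfies $(H_{\lfloor3n/2\rfloor})$.

3) For $A=\{1,2,\dots\}$, there is a schedule that satisfies $(H_{2n-1})$ and is not convergent in $\mathbf R^n$.

4) For the same $A$, there is a schedule that is convergent in $\mathbf R^n$, violates $(H_{\lfloor3n/2\rfloor+1})$, and is not convergent in $\mathbf R^{n+1}$.

**Lemma 5.1.** The sets $G_1,\dots,G_q$ carry an escape with $p=0$ if and only if $\sum_kT(k)^{-2}<\infty$.

**Proof:** If some $G_i$ meets no window, both statements hold: the series vanishes, and we may take $\xi_i\equiv1$ and the other sequences zero. So assume that $T$ is finite.

Let an escape be given. Put $e_l=0$ for $l<0$, and for $l\ge0$ put

$$e_l=\max_i|\xi_i(l+1)-\xi_i(l)|+\sum_{i:\,J_l\cap G_i\ne\varnothing}\xi_i(l).$$

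By (E2) and (E3), $e\in\ell^2(\mathbf Z)$. For large $k$ choose $i$ with $\xi_i(k)=1$. Then choose $l'$ such that $|l'-k|<T(k)$ and $J_{l'}$ meets $G_i$. Summing the increments of $\xi_i$ between $l'$ and $k$, we get

$$1\le\sum_{|l-k|<T(k)}e_l\le(2T(k)-1)\,e^*_k,\qquad\text{where }\ e_k^*=\sup_{m\ge0}\frac1{2m+1}\sum_{|l-k|\le m}e_l .$$

The Hardy–Littlewood maximal theorem [11] states that $e\in\ell^2(\mathbf Z)$ implies $e^*\in\ell^2(\mathbf Z)$. Hence the series converges.

Conversely, let the series converge, so that $T(k)\to\infty$. Put $\xi_i(k)=\tau_i(k)/(T(k)-1)$ if $T(k)>1$, and $\xi_i(k)=0$ otherwise. Then (E1) holds and all terms in (E3) vanish. Both $\tau_i$ and $T$ change by at most 1 in one step. Therefore $|\xi_i(k+1)-\xi_i(k)|\le2/(T(k)-1)$ for large $k$, which gives (E2). ∎

**Proof of Theorem 5.1:** An escape of rank at most $n$ has $q\le2n$, and it remains an escape when its pairs are forgotten. An escape with $q=\lfloor3n/2\rfloor$ and $p=0$ has rank at most $n$. So 1) and 2) follow from Lemma 5.1 and Theorem 3.1.

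For 3) and 4), fix $s\ge2$ and a periodic sequence $j_1,j_2,\dots$ with set of values $\{1,\dots,s\}$ and with $j_m\ne j_{m+1}$. Divide the steps into consecutive stages, stage $m$ having $2m^2$ steps. Put

$$J_k=\begin{cases}\{1,\dots,s+k\}\setminus\{j_m\}&\text{at the first step of stage } m,\\ \{1,\dots,s+k\}\setminus\{j_m,j_{m+1}\}&\text{at its other steps.}\end{cases}$$

Any $s-1$ indices lie together in infinitely many windows, so $(H_{s-1})$ holds.

The sets $G_i=\{i\}$, $i\le s$, carry the following escape. At the first step of stage $m$, let $\xi_{j_m}=1$ and let the other sequences vanish. Raise $\xi_{j_{m+1}}$ to 1 in $m^2$ equal increments, and then lower $\xi_{j_m}$ to 0 in $m^2$ equal increments. The stage contributes $2/m^2$ to the sums (E2) and nothing to (E3). Two labels that are never neighbours in the sequence $(j_m)$ may be paired.

For 3), take $s=2n$ and $j_m\equiv m\pmod{2n}$. Since $n\ge2$, we may pair $i$ with $i+n$ for $i=1,\dots,n$. The resulting escape has rank $n$.

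For 4), take $s=\lfloor3n/2\rfloor+1$, and let every two distinct values be neighbours somewhere in $(j_m)$. The escape above, with $p=0$, shows that $(H_s)$ fails. Its rank is $2s/3<n+1$, so the schedule is not convergent in $\mathbf R^{n+1}$. It remains to show that every escape has rank at least $2s/3$, which exceeds $n$.

Take any escape and choose $g(i)\in G_i$. For large $k$ choose a label $i(k)$ with $\xi_{i(k)}(k)=1$. By (E3), $g(i(k))\notin J_k$ for large $k$. Thus, for large $m$, the index $g(i(k))$ equals $j_m$ at the first step of stage $m$. It equals $j_{m+1}$ at the first step of the next stage, and it takes only these two values in between.

So for some $k$ in stage $m$ we have $g(i(k))=j_m$ and $g(i(k+1))=j_{m+1}$. By (E2), $\xi_{i(k+1)}(k)>0$ when $m$ is large. By (E4), the labels $i(k)$ and $i(k+1)$ are not paired.

Consequently $g$ takes all the values $1,\dots,s$. Let $s_1$ of these values have exactly one preimage. No two of those $s_1$ preimages are paired with each other, so $p\le q-s_1$. Also $q\ge s_1+2(s-s_1)$. Therefore

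$$2q-p\ge q+s_1\ge2s .\qquad∎$$

## 6. PROCESSES BASED ON THE MOST VIOLATED INEQUALITY OF A WINDOW

We now take finite nonempty windows and

$$d_k(x)=\max_{\alpha\in J_k}f_\alpha(x). \tag{6.1}$$

The counterexamples in this section use only inequalities of the system itself.

**Theorem 6.1.** Let the system be countable, with $\sup_jf_j(x)<+\infty$ for all $x$. If every set of at most $2n$ indices lies in infinitely many windows, then the process (1.2), (6.1) converges to a solution, whatever the order of the windows and the gaps between them. For $n\ge2$ this is false with $2n-3$ in place of $2n$, even for linear inequalities.

**Proof:** Under the hypothesis, any $2n$ nonempty sets of indices have $T(k)=1$ infinitely often. By Lemma 5.1 there is no escape of rank at most $n$, and Theorem 3.1 applies.

For the counterexample, let $e_1,\dots,e_n$ be the standard basis and let $P_i=\operatorname{span}\{e_1,e_i\}$ for $2\le i\le n$. An inequality $(a,x)\le0$ with $a$ in some $P_i$ is violated by at most one of the $2n-2$ vectors $\pm e_2,\dots,\pm e_n$. Hence any $2n-3$ such inequalities have one of these vectors as a common solution.

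We build the system and the windows in rounds. Start with $x_0=e_1$ and the list of inequalities $(\pm e_i,x)\le0$, $1\le i\le n$. In each round, treat in turn every set $J$ of $2n-3$ inequalities that were on the list when the round began, as follows.

Choose a common solution $\pm e_i$ of $J$ with $i\ge2$. By Lemma 4.1, turn the current point inside $P_i$ from the direction $e_1$ to that solution. Each inequality $(a,x)\le0$ used in the turn is added to the list and serves as a one-element window. Next use $J$ as a window, which leaves the point fixed. Then turn back to the direction $e_1$ in the same way.

A quarter turn in $N$ equal steps multiplies $\|x\|^2$ by at least $(1-4\pi^2/(\delta N)^2)^N$, which tends to 1 as $N\to\infty$. So the successive values of $N$ can be chosen to keep $\|x_k\|\ge1/2$ forever. The resulting system has unit normals and $M=\{0\}$. Every set of $2n-3$ of its inequalities is a window infinitely often. ∎

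Thus, for $n\ge2$, the least number that can replace $2n$ in Theorem 6.1 lies between $2n-2$ and $2n$. We have not determined it exactly.

The next theorem keeps the algorithm of [14, Theorem 3.2] unchanged and replaces its assumption $\sup_jf_j(x)<+\infty$ by a sharp growth bound. The series is analogous to the condition on weakness parameters in [5].

**Theorem 6.2.** Let $A=\{0,1,\dots\}$, $J_k=\{0,\dots,k\}$ and $1\le L_0\le L_1\le\cdots$. Consider systems with

$$\sup_jf_j(x)/L_j<+\infty\qquad\text{for all } x. \tag{6.2}$$

If $\sum L_k^{-2}=\infty$, the process (1.2), (6.1) converges to a solution for every such system. If $\sum L_k^{-2}<\infty$, there is such a system in $\mathbf R^2$ with a trajectory that stays at a positive distance from $M$.

**Proof:** Since $L_k$ is nondecreasing, (6.2) implies (c). The first statement now follows from the Example in Section 3.

For the second, put $f_j(x)=\Lambda L_j|x^{(1)}|+x^{(2)}$ with $\Lambda>0$. Then $d_k=f_k$ and $0\in M\subset\{x^{(2)}\le0\}$. Start from $x_0=(0,1)$ and use subgradients of the form $h_k=(\pm\Lambda L_k,1)$.

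Step $k$ lowers the second coordinate by at most $2t_k/(\Lambda L_k)$, and $\sum t_k^2\le\delta^{-2}$ by Lemma 2.1. By the Cauchy–Schwarz inequality, the total decrease is at most

$$\frac{2}{\Lambda\delta}\Big(\sum_k L_k^{-2}\Big)^{1/2}.$$

This is less than $1/2$ when $\Lambda$ is large. ∎

For instance, growth $f_j^+(x)=O(\sqrt{j\ln j})$ is allowed.

Finally, a continuum system can be solved with one inequality per step, without maximizing over the index set.

**Theorem 6.3.** Let $A=\mathbf R/2\pi\mathbf Z$ and $J_k=\{\alpha_k\}$, where $\alpha_{k+1}=\alpha_k+\theta_k$, $1\ge\theta_k\downarrow0$ and $\sum\theta_k=\infty$. If $\sum\theta_k^2=\infty$, the process (1.2), (6.1) converges to a solution of every system (1.1). If $\sum\theta_k^2<\infty$, it fails to do so for some linear system in $\mathbf R^2$ and some starting point, with $\lambda_k\equiv1$.

**Proof:** Since $A$ is compact, (c) holds with $L_k\equiv1$. Fix finitely many nonempty open sets. For large $k$, the full turn that ends at step $k$ visits all of them, and it takes at most $2\pi/\theta_k+1$ steps. Thus $T(k)\le2\pi/\theta_k+2$. If $\sum\theta_k^2=\infty$, there are no escapes by Lemma 5.1, and Theorem 3.1 applies.

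In the other case we use the classical example of a slowly rotating line. Take $f_\alpha(x)=x^{(1)}\sin\alpha-x^{(2)}\cos\alpha$, so that $M=\{0\}$, and start from $x_0=(\cos\alpha_0,\sin\alpha_0)$. By induction,

$$x_{k+1}=(\cos\alpha_k,\sin\alpha_k)\prod_{l<k}\cos\theta_l .$$

The product has a positive limit because $\sum\theta_l^2<\infty$. ∎
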